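# Robust Optimal Transport Can Double the Outliers: Exact Risk in High-Dimensional Location Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Optimal Transport (OT) relaxes the marginal constraints so that a Wasserstein GAN can give outliers low weight. We determine how much this achieves for location generators with Gaussian or spherical noise when the objective is minimized exactly. We consider dimension $d\to\infty$, $n\ge d$ samples, and a fixed fraction $\gamma<1/2$ of added outliers. With the $\chi^2$ radius recommended by Balaji, Chellappa and Feizi, the worst-case error is of order $\sqrt d\,n^{-2/d}$ when this quantity diverges, and we find the exact constant. The worst outliers are a shrunken and shifted copy of the data, and the method doubles their weight. The error is bounded if and only if $n\ge(d/C)^{d/4}$ for some constant $C$. No symmetric convex penalty on the data weights improves this order for spherical noise, or for Gaussian noise with $\log n=o(d)$. Rescaling the generator during training does: at $n=2^d$, it reduces the error from $\Theta(\sqrt d)$ to $O(\sqrt{\log d})$.

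## 1 Introduction

A Wasserstein GAN [2] fits a generative model by minimizing its OT distance to the data. Every sample has to be transported, including the outliers. Balaji, Chellappa and Feizi [1] address this by letting the optimization reweight the samples within a $\chi^2$ ball. They prove an upper bound on the resulting distance under contamination. They also recommend the radius $\rho=\gamma/(2(1-\gamma))$, which is just large enough to remove a fraction $\gamma$ of the data.

That guarantee concerns the value of the objective. It leaves open which samples are removed and how accurate the fitted model is. The ball is symmetric: a radius that can take the weight of the outliers from $\gamma$ to $0$ can also take it to $2\gamma$.

In this work, we show that the second outcome occurs, even for outliers whose distance from the clean distribution tends to infinity. The cause is quantization. Transporting $n$ points to a continuous distribution is cheapest when the points are shrunk towards its center. Clean samples are not shrunk, so each pays an excess cost. Outliers that are shrunk by the right amount can spend this saving on a displacement and still be cheaper than the clean samples.

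For Gaussian and spherical location families in growing dimension, we turn this observation into matching upper and lower bounds. At the recommended radius, if $\log n/d\to\infty$ and $\sqrt d\,n^{-2/d}\to\infty$, the worst-case error is

$$
(1+o(1))\,\frac{\gamma}{\sqrt{1-2\gamma}}\,\sqrt d\;n^{-2/d}.
$$

On the examples that approach this value, the robust GAN has twice the error of the ordinary Wasserstein GAN. Theorem 1 gives the constant for smaller samples as well, and covers two-sided relaxations and partial OT. Theorem 2 gives one contamination that defeats all symmetric convex penalties on the data weights at once, for spherical noise or for Gaussian noise with $\log n=o(d)$. Theorem 3 gives a modification of the generator that goes below these lower bounds.

## 2 Background on Optimal Transport

Let $\mathcal W_p$ denote the $p$-Wasserstein distance on $\mathbb R^d$, and let $\mathcal W=\mathcal W_1$. For an $f$-divergence $\mathcal D_f$, the robust measure of [1] is

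$$
\mathcal W^{rob}_{\rho,\rho'}(\mathbb P,\mathbb Q)=\min\big\{\mathcal W(\tilde{\mathbb P},\tilde{\mathbb Q}):\ \mathcal D_f(\tilde{\mathbb P}\|\mathbb P)\le\rho,\ \mathcal D_f(\tilde{\mathbb Q}\|\mathbb Q)\le\rho'\big\}.
$$

The robust GAN of [1] uses $f(t)=(t-1)^2/2$ and relaxes only the data marginal. Taking $f=0$ on $[0,1/(1-\gamma)]$ and $f=\infty$ elsewhere gives the partial OT of Nietert, Cummings and Goldfeld [3]. Other variants penalize the relaxation by total variation [5] or KL divergence [6].

The closest statistical guarantees are those of [4], for minimum partial OT estimation over general distribution classes. They are optimal in the population limit in many settings. With finite samples, they include the Wasserstein error of the clean empirical measure, which in our model is at least of order $\sqrt d\,n^{-1/d}$. For location families with added outliers, we improve this term to $\sqrt d\,n^{-2/d}$ and prove that no further improvement is possible. Jacobs et al. [7] recently studied the minimum KL-penalized estimator, with robustness guarantees at the population level. Theorem 2 applies to that estimator.

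Two earlier observations are ingredients of our example. Fatras [8] showed that relaxed OT favors outliers that are closer to the target than the clean data. In our example the clean distribution *equals* the target, and the outliers become cheaper only after sampling. Feizi et al. [9] showed that a quadratic-cost GAN with a scale parameter converges at the slow rate $n^{-2/d}$ on clean Gaussian data. Our covering estimates use the classical sphere-covering and soft-covering arguments [10, 11].

The estimation problem itself is easy. For Gaussian data, Tukey's median [12] and GANs with suitably restricted discriminators [13] have dimension-free error with $n$ linear in $d$. The geometric median is known to have error of order $\gamma\sqrt d$ [14]. Our results show that robust OT has an error of this size for all $n\le e^{O(d)}$.

## 3 The Risk of Robust Optimal Transport

**Outlier Model:** Let $\nu$ be either $\mathcal N(0,I_d)$ or the uniform law on the sphere of radius $\sqrt d$. Let $\nu_\theta$ be its translate by $\theta$. Fix $\gamma\in(0,1/2)$. The data $x_1,\dots,x_n$ consist of $(1-\gamma)n$ independent clean samples from $\nu_{\theta^*}$ and $\gamma n$ arbitrary outliers, which may depend on the clean samples. Throughout, $n\ge d$, $\gamma n$ is an integer, and $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

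We use the following scales:

$$
\sigma=n^{-1/d},\qquad c=\sqrt{1-\sigma^2},\qquad \ell=\sigma\sqrt d,\qquad R=(1-c)\sqrt d .
$$

To leading order, $\ell$ is the smallest cost of transporting $n$ points to $\nu$. It is achieved by samples shrunk by the factor $c$, and shrinking moves each sample a distance of about $R$. Note that

$$
\tfrac12\sqrt d\,n^{-2/d}\le R\le\sqrt d\,n^{-2/d}.
$$

Our main examples use outliers drawn independently from

$$
\mathbb A_t=\text{law of }\ \theta^*+tR\,e_1+c\,(Z-\langle Z,e_1\rangle e_1),\qquad Z\sim\nu. \tag{1}
$$

Since $\mathcal W(\mathbb A_t,\nu_{\theta^*})\ge tR$, these are outliers in the large-noise sense of [1] when $R\to\infty$.

### 3.1 The Estimator

Let $f$ be convex and lower semicontinuous, with $f(1)=0$ and $\liminf_{t\to\infty}f(t)/t^2>0$. It may take the value $\infty$. Both examples in Section 2 qualify. For $w$ in the simplex $\Delta^n$, write $\mathbb P_w=\sum_iw_i\delta_{x_i}$. The robust GAN solves

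$$
\min_{\theta,\,w,\,\nu'}\ \mathcal W(\mathbb P_w,\nu'_\theta)\qquad\text{s.t.}\quad\frac1n\sum_if(nw_i)\le\rho . \tag{2}
$$

Here $\nu'=\nu$ in the one-sided version, and $\mathcal D_f(\nu'\|\nu)\le\rho'$ in the two-sided version. The function $f$ and the radii are fixed. Minimizers exist by compactness.

Let $\mathrm{Err}$ be the supremum of $|\hat\theta-\theta^*|$ over all choices of outliers and all minimizers $\hat\theta$. This is also the Wasserstein error, since $\mathcal W(\nu_\theta,\nu_{\theta^*})=|\theta-\theta^*|$.

By Jensen's inequality, the total weight that (2) can give the outliers ranges over

$$
[\beta_-,\beta_+]=\Big\{\beta\in[0,1]:\ \gamma f\big(\tfrac\beta\gamma\big)+(1-\gamma)f\big(\tfrac{1-\beta}{1-\gamma}\big)\le\rho\Big\}.
$$

For $\chi^2$, the endpoints are $\gamma\pm\sqrt{2\rho\gamma(1-\gamma)}$, clipped to $[0,1]$. The recommended radius gives $[0,2\gamma]$.

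### 3.2 How large can the error be?

For $r\in[0,1]$, put

$$
g(x)=\sqrt{1+r^2x^2},\qquad h(x)=\frac{x^2}{1+g(x)}.
$$

For $\beta\in(0,1)$, define $\kappa(\beta,r)$ as the unique $z>0$ that solves, together with some $b\in(0,1)$,

$$
(1-\beta)\frac{z}{g(a)}=\beta\frac{b}{g(b)},\qquad(1-\beta)h(a)+\beta h(b)=h(1),\qquad a=\sqrt{1+z^2}. \tag{3}
$$

The first equation balances the pulls of the clean samples and the outliers on the generator. The second says that keeping the outliers costs as much as removing them. Lemma 4 shows that $\kappa$ is nondecreasing in $\beta$ and that

$$
\kappa(\beta,r)\ge\kappa(\beta,0)=\frac{\beta}{\sqrt{1-\beta}},\qquad\quad\kappa(\beta,r)\le\frac\beta{1-\beta}\ \text{ for }\beta\le\tfrac12 . \tag{4}
$$

**Theorem 1.** *The following hold for both versions of (2).*

*(a) If $\beta_->0$ and $\ell\to\infty$, then w.h.p. $\mathrm{Err}\ge(\beta_--o(1))\sqrt d\,n^{-1/d}$.*

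*(b) If $\beta_-=0$ and $\beta_+<1$, then w.h.p. $\mathrm{Err}\le C(1+R)$, where $C$ depends only on $\gamma$, $f$ and the radii. If also $R\to\infty$ and $R/\ell\to r$, then*

$$
\mathrm{Err}/R\ \longrightarrow\ \kappa(\beta_+,r)\quad\text{in probability.}
$$

*In this case, for every $\eta>0$ there is $t>0$ such that, with outliers from $\mathbb A_t$, w.h.p. every minimizer has error at least $(\kappa(\beta_+,r)-\eta)R$ and gives the outliers weight at least $\beta_+-\eta$.*

*(c) If $\beta_+=1$ and $R\to\infty$, then w.h.p. $\mathrm{Err}=\infty$.*

The ratio $R/\ell=\sigma/(1+c)$ always converges along a subsequence. Hence, in case (b), the error stays bounded if and only if $R$ does. Equivalently, $n\ge(d/C)^{d/4}$ for some constant $C$. The formula in the introduction is the case $r=0$, $\beta_+=2\gamma$.

**Choosing $\rho$:** For $\chi^2$ and $R\to\infty$, a radius below $\gamma/(2(1-\gamma))$ falls under case (a). A larger radius cannot decrease the constant in (b), and $\rho\ge(1-\gamma)/(2\gamma)$ falls under case (c). Thus the recommended radius is optimal in order, and optimal in the constant among radii covered by (b).

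Changing $f$ helps only by a constant factor. If the outliers can be removed, then by symmetry so can $\gamma n$ clean samples, which gives $\beta_+\ge\gamma/(1-\gamma)$. Partial OT attains this value.

### 3.3 Can another penalty do better?

Theorem 1 fixes the divergence and its radius. The next result allows both to be chosen after seeing the data, even with knowledge of $\theta^*$.

**Theorem 2.** *Suppose that $R\to\infty$, and that either $\nu$ is spherical, or $\nu$ is Gaussian and $\log n=o(d)$. Draw the outliers from $\mathbb A_1$. W.h.p., simultaneously for all $p\in[1,2]$ and all convex permutation-invariant $\Psi:\Delta^n\to(-\infty,\infty]$ that are not identically $\infty$, every minimizer of*

$$
\mathcal W_p(\mathbb P_w,\nu_\theta)^p+\Psi(w)
$$

*satisfies $|\hat\theta-\theta^*|\ge\gamma R/2$.*

This covers every $f$-divergence constraint or penalty on the data weights. It also covers every rule for tuning it, including the elbow heuristic of [1].

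### 3.4 Rescaling the Generator

The outliers in (1) exploit the fact that the clean samples are not at the best scale for transport to $\nu$. We can remove this advantage by enlarging the generator's noise during training.

**Theorem 3.** *Suppose that $\beta_-=0$, $\beta_+<1$ and $n\ge d^{11}$. In the one-sided version of (2), replace $\nu_\theta$ by the law of $\theta+Z/c$, where $Z\sim\nu$. Then w.h.p., for all choices of outliers and all minimizers,*

$$
|\hat\theta-\theta^*|\le C\sqrt{\frac{1+n^{-2/d}\log d}{1-n^{-2/d}}}.
$$

The factor $c$ depends only on $n$ and $d$. After training, one outputs $\nu_{\hat\theta}$.

## 4 Examples

The table gives worst-case errors for the one-sided $\chi^2$ method at the recommended radius. Sample sizes are rounded as needed.

| Sample size $n$ | Robust GAN (Theorem 1) | With rescaling (Theorem 3) |
|---|---|---|
| $e^{\sqrt d}$ | $\Theta(\sqrt d)$ | $O(d^{1/4}\sqrt{\log d})$ |
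| $2^d$ | $\Theta(\sqrt d)$ | $O(\sqrt{\log d})$ |
| $(\log d)^{d/2}$ | $\Theta(\sqrt d/\log d)$ | $O(1)$ |
| $d^{ad}$, $0<a<1/4$ | $\Theta(d^{1/2-2a})$ | $O(1)$ |
| $d^{d/4}$ | $O(1)$ | $O(1)$ |

**Comparison with non-robust methods:** On the examples in Theorem 1(b), the sample mean has error $(\gamma t+o(1))R$. At the recommended radius, the robust GAN has error at least $(2\gamma t-o(1))R$. When $r=0$, it has error $(2\gamma t+o(1))R$, while the ordinary Wasserstein GAN has error $(\gamma t+o(1))R$. These claims are verified at the end of the proof of Theorem 1(b).

## 5 Conclusion

For Gaussian and spherical location families, we found the exact worst-case error of robust OT in the range where it diverges. It is approached by outliers that receive the largest weight the method allows. Two questions remain open. We do not know whether Theorem 2 holds for Gaussian noise at all sample sizes with $R\to\infty$, or whether the bound in Theorem 3 is tight.

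## 6 Broader Impact

Learned OT weights are sometimes used to screen data. Our examples show that a high weight does not certify that a sample is clean. The results concern exact minimizers with the full class of Lipschitz discriminators, and make no claim about a particular trained network.

## A Proofs

By translation, take $\theta^*=0$. The dimension is assumed large, and $C$ denotes constants depending only on the fixed parameters. Put

$$
L=\sqrt{\ell^2+R^2}=\sqrt{2(1-c)d},\qquad\Delta=1+R^{3/2}.
$$

Then $R\le\ell\le L\le\sqrt2\,\ell$ and $\sigma/2\le R/\ell\le\sigma$. We will compare costs that differ on the scale $R^2/\ell$, with errors of order $\Delta/\ell$. These errors are negligible when $R\to\infty$.

### Preliminaries

Let $\varepsilon=10\log d/d$. Define $\sigma_-=(1-\varepsilon)\sigma$, $\sigma_+=\min(1,(1+\varepsilon)\sigma)$ and $c_\pm=\sqrt{1-\sigma_\pm^2}$. Then

$$
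|c_\pm^2-c^2|\le3\varepsilon\sigma^2,\qquad d\,|c_\pm-c|\le C\Delta. \tag{5}
$$

For $\sigma\le1/2$, the second bound follows from $d|c_\pm-c|\le C\sigma^2\log d\le CR$. For $\sigma>1/2$, it follows from $d\sqrt{3\varepsilon}\le Cd^{3/4}\le CR^{3/2}$.

On the unit sphere of $\mathbb R^k$, a cap of angular radius $\arcsin s$ has normalized measure

$$
\frac{s^{k-1}\int_0^1y^{k-2}(1-s^2y^2)^{-1/2}\,dy}{\int_0^\pi\sin^{k-2}y\,dy}\ \in\ \Big[\frac{s^{k-1}}{\pi k},\ s^{k-1}\Big]. \tag{6}
$$

For $Z\sim\nu$, the variable $|Z|-\sqrt d$ has bounded fourth moment. Hence $m\ge\gamma d$ independent samples $y_j\sim\nu$ satisfy, w.h.p.,

$$
\frac1m\sum_j(|y_j|-\sqrt d)^2\le C,\qquad\sup_{|v|=1}\frac1m\sum_j\langle y_j,v\rangle^2\le C. \tag{7}
$$

The second bound uses the fact that an $m\times d$ matrix with independent isotropic subgaussian rows has norm at most $C(\sqrt m+\sqrt d)$ with probability at least $1-2e^{-d}$ [15, Theorems 3.4.6 and 4.6.1].

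Finally, for $\alpha\ge0$, $\alpha_0\ge\ell$ and $\zeta_0\ge0$, the Cauchy–Schwarz inequality gives

$$
\sqrt{\alpha^2+\zeta^2}\ \ge\ \sqrt{\alpha_0^2+\zeta_0^2}-(\alpha_0-\alpha)_+-\frac{\zeta_0}{\ell}(\zeta_0-|\zeta|)_+ . \tag{8}
$$

### The cost of clean and shrunken samples

**Lemma 1.** *Let $y_1,\dots,y_m$ be independent samples from $\nu$, with $\gamma n\le m\le n$. W.h.p. there is a coupling of $Y$, drawn from their empirical measure, and $Z\sim\nu$ such that*

$$
\mathbb E|Y-Z|^2\le L^2+C\Delta,\qquad\mathbb E|cY-Z|^2\le\ell^2+C\Delta .
$$

*If $n\ge d^{11}$, the second $\Delta$ can be replaced by $1+\sigma^2\log d$.*

**Proof:** Choose an index $J$ uniformly and set $Y=y_J$. Choose $U'$ uniformly in the cap of radius $\arcsin\sigma_+$ around $y_J/|y_J|$. Let $\omega$ be the measure of this cap.

At each point of the sphere, the density of $U'$ has mean $1$ and variance at most $1/(m\omega)$ over the choice of the $y_j$. Its total variation distance $\delta$ from the uniform law therefore has expectation at most $(m\omega)^{-1/2}$.

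- If $\sigma_+<1$, then (6) gives $m\omega\ge\gamma(1+\varepsilon)^d/(\pi d)\ge d^8$. Thus $d\delta\le1$ w.h.p. This case includes $n\ge d^{11}$.
- If $\sigma_+=1$, then $\omega=1/2$ and $\sigma>1/2$. Thus $d\delta\le d^{3/4}\le C\Delta$ w.h.p.

Change $U'$ on an event $B$ of probability $\delta$ to obtain an exactly uniform $U$. Multiply $U$ by an independent radius to obtain $Z\sim\nu$. Then $\langle Y/|Y|,U\rangle\ge c_+-2\cdot\mathbf 1_B$.

By (7), the means $\mu_1=\mathbb E|Y|$ and $\mu_0=\mathbb E|Z|\le\sqrt d$ are within $C$ of $\sqrt d$, and both radii have variance at most $C$. Also $\mathbb E[|Y|;B]\le\sqrt d\,\delta+C\sqrt\delta$. For $s\in[0,1]$, it follows that

$$
\mathbb E|sY-Z|^2\le s^2\mu_1^2+\mu_0^2-2sc_+\mu_1\mu_0+C(1+d\delta).
$$

For $s=1$, the first three terms equal $(\mu_1-\mu_0)^2+2(1-c_+)\mu_1\mu_0$. By (5), this is at most $L^2+C\Delta$.

For $s=c$, they equal $c^2(\mu_1-\mu_0)^2+\sigma^2\mu_0^2+2c(c-c_+)\mu_1\mu_0$. Since $c(c-c_+)\le3\varepsilon\sigma^2$, this is at most $\ell^2+C(1+\sigma^2\log d)\le\ell^2+C\Delta$. ∎

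From now on, we assume that (7) and Lemma 1 hold for the clean samples. When we use $\mathbb A_t$, we also assume them for the samples of $\nu$ that generate the outliers. All remaining arguments are deterministic.

### A lower bound on every coupling

Take a feasible $(\theta,w,\nu')$ and any coupling of $X\sim\mathbb P_w$ and $Z\sim\nu'$. We keep track of the index of $X$, so that $X$ is either clean or an outlier. Put $D=X-\theta-Z$, and let $\beta$ be the weight of the outliers.

For a unit vector $v$, write $D_v=\langle D,v\rangle$ and $D_\perp=|D-D_vv|$. Define $X_v$ and $Z_v$ in the same way as $D_v$. The growth condition on $f$ gives $n\sum_iw_i^2\le C$ and $\int(d\nu'/d\nu)^2d\nu\le C$. By Cauchy–Schwarz and (7),

$$
\mathbb E|Z_v|+\mathbb E[|X_v|;\text{clean}]\le C. \tag{9}
$$

**Lemma 2.** *For all positions of the outliers and every unit vector $v$,*

$$
\mathbb E(\ell-D_\perp)_+\le C\Delta/\ell,\qquad\mathbb E[(L-D_\perp)_+;\text{clean}]\le C\Delta/\ell .
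$$

*The first bound holds for every $w\in\Delta^n$.*

**Proof:** The claim is trivial if $\ell<1$, so assume $\sigma\ge d^{-1/2}$. Let $V$ be a two-dimensional subspace containing $\theta$ and $v$. Write $x_V$ and $\bar x$ for the projections of $x$ on $V$ and $V^\perp$. Then $D_\perp\ge|\bar X-\bar Z|$.

Let $G$ be the event that $\langle\bar x_i,\bar Z\rangle\le c_-|\bar x_i||\bar Z|$ for all $i$. By (6) and a union bound,

$$
\nu(G^c)\le n\sigma_-^{d-3}=\sigma^{-3}(1-\varepsilon)^{d-3}\le d^{-8}.
$$

Hence $\nu'(G^c)\le Cd^{-4}$, and $G^c$ contributes at most $C/\ell$ to either expectation. On $G$,

$$
|\bar X-\bar Z|^2\ \ge\ \sigma_-^2|\bar Z|^2+(|\bar X|-c_-|\bar Z|)^2\ \ge\ 2(1-c_-)|\bar X||\bar Z|. \tag{10}
$$

Put $\xi(x)=(\sqrt d-|\bar x|)_+\le\big||x|-\sqrt d\big|+|x_V|$. By (5), we have $L-\sqrt{2(1-c_-)d}\le C\Delta/\ell$. So, on $G$,

$$
\ell-D_\perp\le\varepsilon\ell+\sigma\xi(Z),\qquad L-D_\perp\le C\Delta/\ell+2\sigma\big(\xi(Z)+\xi(X)\big). \tag{11}
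$$

As in (9), $\mathbb E\xi(Z)+\mathbb E[\xi(X);\text{clean}]\le C$. Since $\varepsilon\ell\le C\sigma\le C\Delta/\ell$, the lemma follows. ∎

**Lemma 3.** *Every feasible coupling satisfies $\big((1-\beta)|\theta|-C\big)_+^2\le(\mathbb E|D|)^2-\ell^2+C\Delta$.*

**Proof:** Take $v$ in the direction of $\theta$. By Jensen's inequality,

$$
(\mathbb E|D|)^2\ge(\mathbb ED_\perp)^2+(\mathbb E|D_v|)^2. \tag{12}
$$

Lemma 2 gives $(\mathbb ED_\perp)^2\ge\ell^2-C\Delta$. Restricting to clean samples and using (9) gives $\mathbb E|D_v|\ge(1-\beta)|\theta|-C$. ∎

### The constant

Note that $g=1+r^2h$ and $h'(x)=x/g(x)$. The function $h$ is even and strictly convex, and $h(\sqrt y)$ is concave in $y$.

**Lemma 4.** *System (3) has a unique solution, and (4) holds. Moreover, suppose that $0<\beta'\le\beta$, that $z,b\ge0$ and $a\ge\sqrt{1+z^2}$, and that*

$$
(1-\beta')\frac z{g(a)}\le\beta'\frac b{g(b)},\qquad(1-\beta')h(a)+\beta'h(b)\le h(1). \tag{13}
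$$

*Then $z\le\kappa(\beta,r)$. In particular, $\kappa$ is nondecreasing in $\beta$.*

**Proof:** Consider the curve $(1-\beta)h(a)+\beta h(b)=h(1)$. As $b$ increases from $0$ to $1$, $a$ decreases to $1$. So $\sqrt{a^2-1}/g(a)$ decreases to $0$, while $b/g(b)$ increases from $0$. This gives a unique solution $(\kappa,a^*,b^*)$ of (3).

Along the curve, the function $F=g(a)\,b/g(b)$ satisfies

$$
\frac{d\log F}{d\,h(b)}=\frac1{b^2g(b)}-\frac\beta{1-\beta}\,\frac{r^2}{g(a)}. \tag{14}
$$

For $b\le b^*$, this is at least its value at $b^*$. By the first equation of (3), that value is

$$
\frac1{b^{*2}g(b^*)}\Big(1-\frac{r\kappa}{g(a^*)^2}\cdot rb^*g(b^*)^2\Big).
$$

It is nonnegative because $2r\kappa\le g(a^*)^2$ and $rb^*g(b^*)^2\le2$. Thus $F$ is nondecreasing up to $b^*$.

Now assume (13). Since $a\ge1$, we have $b\le1$, so (13) also holds with $\beta$ in place of $\beta'$. Suppose $z>\kappa$. Then $a>a^*$. Increase $b$ until $(a,b)$ lies on the curve, which happens at some $b<b^*$. This gives the contradiction

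$$
z\le\tfrac\beta{1-\beta}F(a,b)\le\tfrac\beta{1-\beta}F(a^*,b^*)=\kappa .
$$

For (4), take $z=\beta/\sqrt{1-\beta}$, $b=\sqrt{1-\beta}$ and $a=\sqrt{1+z^2}$. Then $(1-\beta)z=\beta b$ and $(1-\beta)a^2+\beta b^2=1$. So (13) holds with $\beta'=\beta$, with equality when $r=0$. If $\beta\le1/2$, then (14) is nonnegative on the whole curve, and $F(a^*,b^*)\le F(1,1)=1$. ∎

In the estimates below, $g$ and $h$ are evaluated at $r=R/\ell$, so that

$$
\sqrt{\ell^2+R^2x^2}=\ell g(x)=\ell+(R^2/\ell)\,h(x).
$$

They converge locally uniformly when $R/\ell$ converges.

### Proof of Theorem 1

**First-order condition:** Fix a minimizer and an optimal coupling. With the law of $(X,Z)$ held fixed, $\theta$ minimizes $\mathbb E|X-Z-\theta|$. The variable $X-Z$ has no atoms, so

$$
\mathbb E[D/|D|]=0. \tag{15}
$$

**Part (b), upper bound:** Uniform weights on the clean samples are feasible. By Lemma 1, the minimizer has $(\mathbb E|D|)^2\le L^2+C\Delta$. Lemma 3 then gives $|\theta|\le C(1+R)$.

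Now let $R\to\infty$ and $R/\ell\to r$. Put $z=|\theta|/R$, and take $v$ in the direction of $\theta$. We compare $u=(D_\perp,D_v)$ with

$$
u'=\begin{cases}(\max(D_\perp,L),\,-|\theta|)&\text{if $X$ is clean},\\ (\max(D_\perp,\ell),\,D_v)&\text{if $X$ is an outlier}.\end{cases}
$$

Lemma 2 and (9) give $\mathbb E|u-u'|\le C+C\Delta/\ell=o(R)$. Together with (8) and $|\theta|\le CR$, they also give

$$
\mathbb E|u'|\le\mathbb E|D|+C\Delta/\ell\le L+o(R^2/\ell). \tag{16}
$$

Since $|u'|\ge\ell$, we have $\big|u/|u|-u'/|u'|\big|\le2|u-u'|/\ell$. So (15) implies

$$
\mathbb E[u'_2/|u'|]=o(R/\ell). \tag{17}
$$

Write the conditional mean of $|u'|$ as $\ell g(a)$ on clean samples and as $\ell g(b)$ on outliers, with $a,b\ge0$. Take $b=0$ if $\beta=0$. By construction, $a\ge\sqrt{1+z^2}$.

By convexity of $1/x$, the clean samples contribute at most $-(R/\ell)(1-\beta)z/g(a)$ to (17). On outliers, $u_2'/|u'|\le\sqrt{1-\ell^2/|u'|^2}$, which is concave in $|u'|$. So the outliers contribute at most $(R/\ell)\beta b/g(b)$. Therefore (16) and (17) give

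$$
(1-\beta)\frac z{g(a)}\le\beta\frac b{g(b)}+o(1),\qquad(1-\beta)h(a)+\beta h(b)\le h(1)+o(1).
$$

Since $\beta\le\beta_+<1$, $a$ is bounded. Take any sequence of outlier sets and minimizers, and pass to a subsequence with $\beta\to\beta'$.

- If $\beta'=0$, then $\beta b/g(b)\le\sqrt{2\beta\cdot\beta h(b)}\to0$, so $z\to0$.
- If $\beta'>0$, then $b$ is bounded and every limit point satisfies (13).

By Lemma 4, $\limsup z\le\kappa(\beta_+,r)$.

**Part (b), lower bound:** Draw the outliers from $\mathbb A_t$, with $t$ fixed, and define

$$
H_t(\beta,z)=(1-\beta)h\big(\sqrt{1+z^2}\big)+\beta h(t-z).
$$

We first bound the optimal cost from above. Use weights that are constant on each of the two groups, with outlier weight $\beta$. Take $\theta=zRe_1$ and $\nu'=\nu$, and mix the two couplings from Lemma 1. Treating the first coordinate separately, for bounded $z$ we get

$$
\begin{aligned}
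\mathbb E[|D|^2\mid\text{clean}]&\le L^2+C\Delta+(|z|R+C)^2=\ell^2+R^2(1+z^2+o(1)),\\
\mathbb E[|D|^2\mid\text{outlier}]&\le\ell^2+C\Delta+(t-z)^2R^2+1 .
\end{aligned} \tag{18}
$$

The cost is thus at most $\ell+(R^2/\ell)(H_t(\beta,z)+o(1))$. By Lemma 3, every minimizer has $|\theta|\le CR$.

Conversely, take any feasible coupling with $|\theta|\le CR$. On clean samples, apply (8) with $v$ along $\theta$ and $(\alpha_0,\zeta_0)=(L,|\theta|)$. On outliers, apply it with $v=e_1$ and $(\alpha_0,\zeta_0)=(\ell,|tR-\theta_1|)$, where $\theta_1=\langle\theta,e_1\rangle$. Lemma 2 and (9) give

$$
\mathbb E|D|\ge\ell+\frac{R^2}\ell\Big[(1-\beta)h\big(\sqrt{1+|\theta|^2/R^2}\big)+\beta h(t-\theta_1/R)-o(1)\Big].
$$

Hence every limit point of $(\beta,\theta_1/R)$ along minimizers minimizes $H_t$ over $[\beta_-,\beta_+]\times\mathbb R$. Also $|\theta-\theta_1e_1|=o(R)$. This step did not use $\beta_-=0$.

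Let $(\kappa,a^*,b^*)$ solve (3) for $\beta=\beta_+$. Put $t^*=\kappa+b^*$ and take $\kappa<t<t^*$. The function $M(\beta)=\min_zH_t(\beta,z)$ is concave, being a minimum of affine functions. It satisfies

$$
M(0)=h(1),\qquad M(\beta_+)\le H_t(\beta_+,\kappa)<H_{t^*}(\beta_+,\kappa)=h(1).
$$

Its unique minimizer on $[0,\beta_+]$ is therefore $\beta_+$.

The function $H_t(\beta_+,\cdot)$ is strictly convex and coercive, so its minimizer $z_t$ is continuous in $t$. The first equation of (3) says that $z_{t^*}=\kappa$. We conclude that $\beta\to\beta_+$ and $|\theta|/R\to z_t$. Taking $t$ close to $t^*$ proves (b).

For the comparisons in Section 4, note that $M(\beta_+)<h(1)$ forces $|t-z_t|<1$. The stationarity equation for $z_t$ then gives $(1-\beta_+)z_t\ge\beta_+(t-z_t)$, that is, $z_t\ge\beta_+t$. Equality holds when $r=0$. The ordinary GAN is the case $\beta_-=\beta_+=\gamma$, and for $r=0$ the minimizer of $H_t(\gamma,\cdot)$ is $\gamma t$. The sample mean is $\gamma tRe_1+O_P(1)$ because $n\ge d$.

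**Part (a):** Put every outlier at $de_1$ and take $v=e_1$. We may assume $|\theta|\le\ell$. On outliers, $D_v/|D|\ge1-2|\theta+Z|/d$. So they contribute at least $\beta_--o(1)$ to the first coordinate of (15). On clean samples,

$$
\frac{|D_v|}{|D|}\le\frac{|D_v|+(\ell-|D|)_+}{\ell}.
$$

By Lemma 2 and (9), their contribution has absolute value at most $(|\theta|+C+C\Delta/\ell)/\ell=|\theta|/\ell+o(1)$. The claim follows from (15).

**Part (c):** Use $\mathbb A_t$ with any $t\ge2$. By the second line of (18), the choice $\beta=1$, $\theta=tRe_1$ costs at most $\ell+C\Delta/\ell$, uniformly in $t$.

Suppose $|\theta|\le(t-1)R$. Apply Lemma 2 on clean samples. On outliers, apply (8) with $v=e_1$ and $(\alpha_0,\zeta_0)=(\ell,R)$. This gives $\mathbb E|D|\ge L-C\Delta/\ell$, again uniformly in $t$. Since $L-\ell\ge R^2/(3\ell)$ and $\Delta=o(R^2)$, such a $\theta$ is not optimal. Letting $t\to\infty$ gives $\mathrm{Err}=\infty$. ∎

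### Proof of Theorem 2

Under either hypothesis, w.h.p. every clean sample has norm at least $\sqrt d-o(R)$. For Gaussian noise, this follows from norm concentration and a union bound, since $R\sim\sqrt d$ when $\log n=o(d)$. All error terms below are uniform in $p$ and $\Psi$.

Let $(w,\theta)$ be a minimizer, and take a coupling that is optimal for $\mathcal W_p$. We may assume $z=|\theta|/R\le1$. Use the notation of Lemma 2, with $V$ containing $\theta$ and $v=e_1$.

Let $S$ be the set of clean indices with $|(x_i)_V|>\sqrt R$. By (7), $|S|\le Cn/R=o(n)$. Let $T$ be the union of $S$ and the outlier indices, and let $\beta=w(T)$.

**The cost of the minimizer:** We consider three kinds of samples.

1. Outside $T$, we have $\xi(X)=o(R)$. By (11), $\mathbb E[|D|;T^c]\ge(1-\beta)L-o(R^2/\ell)$.

2. On outliers, $|D_v|\ge(1-z)R-|Z_v|$.

3. On $S$, when $G$ occurs, we use (10) and the triangle inequality for the vectors $(|\bar X|,X_V)$ and $(c_-|\bar Z|,\theta+Z_V)$. This gives
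$$
|D|^2\ge\sigma_-^2|\bar Z|^2+\big(|X|-c_-|Z|-|\theta|-|Z_V|\big)_+^2 .
$$
By (5), the expression in parentheses is at least $(1-z)R-o(R)-\big||Z|-\sqrt d\big|-|Z_V|$.

In the last two cases, apply (8) with $(\alpha_0,\zeta_0)=(\ell,(1-z)R)$, bounding the first coordinate as in (11). We obtain

$$
\mathbb E[|D|;T]\ge\beta\,\ell g(1-z)-o(R^2/\ell).
$$

With $r=R/\ell$, put $\phi(y)=((1+r^2y)^{p/2}-1)/r^2$. This function is concave, and $\phi'\ge1/4$ on $[0,1]$. On each of $T$ and $T^c$, use the tangent bound $x^p\ge x_0^p+px_0^{p-1}(x-x_0)$, with $x_0=\ell g(1-z)$ and $x_0=L$ respectively. Then

$$
\mathcal W_p(\mathbb P_w,\nu_\theta)^p\ge\ell^p+R^2\ell^{p-2}\big[(1-\beta')\phi(1)+\beta'\phi((1-z)^2)-o(1)\big] \tag{19}
$$

for $\beta'=\beta$. The bracket is nonincreasing in $\beta'$, so (19) also holds for $\beta'=\max(\beta,\gamma)$. We use this value from now on.

**A competitor:** If $\beta<\gamma$, let $w'$ be uniform. Otherwise, average $w$ over the permutations that preserve $T$, and then over those that preserve the set of outliers. In both cases $w'$ is an average of permutations of $w$, so $\Psi(w')\le\Psi(w)$. It is constant on the clean samples and on the outliers. Since $|S|=o(n)$, it gives the outliers weight $\beta'-o(1)$.

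Take $\theta'=\beta'Re_1$. By (18) and Jensen's inequality within each group,

$$
\mathcal W_p(\mathbb P_{w'},\nu_{\theta'})^p\le\ell^p+R^2\ell^{p-2}\big[(1-\beta')\phi(1+\beta'^2)+\beta'\phi((1-\beta')^2)+o(1)\big]. \tag{20}
$$

Concavity gives

$$
(1-\beta')\big[\phi(1+\beta'^2)-\phi(1)\big]\le\beta'^2(1-\beta')\phi'(1)\le\beta'\big[\phi(1-\beta')-\phi((1-\beta')^2)\big].
$$

So the bracket in (20) is at most $(1-\beta')\phi(1)+\beta'\phi(1-\beta')+o(1)$.

By optimality of $(w,\theta)$, the left side of (19) is at most the left side of (20). Since $\beta'\ge\gamma$, we get

$$
\phi((1-z)^2)\le\phi(1-\gamma)+o(1).
$$

Hence $z\ge1-\sqrt{1-\gamma}-o(1)$, which exceeds $\gamma/2$ for large $d$. ∎

### Proof of Theorem 3

Multiply all distances by $c$, so that $D=cX-c\theta-Z$ with $Z\sim\nu$. Uniform weights on the clean samples are feasible. By Lemma 1, a minimizer has

$$
(\mathbb E|D|)^2\le\ell^2+C(1+\sigma^2\log d).
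$$

Take $v$ in the direction of $\theta$, and first suppose $\ell\ge1$. Apply (10) to the points $cx_i$. Since $\mathbb E|\bar Z|^2=d-2$ and $\mathrm{Var}|\bar Z|\le C$,

$$
\mathbb ED_\perp\ge\sigma_-\mathbb E[|\bar Z|;G]\ge(1-\varepsilon)\sigma\big(\sqrt d-C/\sqrt d\big).
$$

Therefore $(\mathbb ED_\perp)^2\ge\ell^2-C(1+\sigma^2\log d)$. This inequality is trivial when $\ell<1$.

Now (12) gives $\mathbb E|D_v|\le C\sqrt{1+\sigma^2\log d}$. On the other hand, (9) gives $\mathbb E|D_v|\ge c(1-\beta_+)|\theta|-C$. Combining the two bounds and dividing by $c$ proves the theorem. ∎
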